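\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bY}{\overline{\mathcal{Y}}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\wt}{\widetilde}
\newcommand{\sinS}{\sin\angle(\mathbb{S},\widetilde{\mathbb{S}})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{Tensor Trace-Ratio Problem: Short Proofs of the Closed-Form Solution
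and of a Corrected Error Bound for the Randomized Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wu recently gave a closed-form solution of the tensor trace-ratio
problem, a randomized algorithm that approximates it, and a subspace-angle bound
for the algorithm. This paper makes two contributions. First, we prove the
closed-form theorem at full strength in a few lines, directly from the
definitions of the scatter tensors. Second, we show that the angle bound is false
as stated, and give an elementary proof of a corrected bound. The correction
involves the alignment of the class labels with the dominant singular subspace,
and it must take all Fourier slices into account. The proof rests on a two-term
matrix identity and on the volume of an ellipsoid. It quotes no perturbation
theorem for pseudoinverses and no error bound for the randomized SVD.
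\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 65F15 $\cdot$ 65F20

\section{Introduction}\label{sec1}
Discriminant analysis reduces the dimension of labelled data by a projection that
keeps each class together and different classes apart. For tensor data under the
t-product \cite{KM}, this leads to the tensor trace-ratio problem, which is
usually solved by iteration.

For matrix data, the link between discriminant analysis and regression on class
indicators is well known; see Ye \cite{Ye} and Cai {\it et al.}\ \cite{CHH}. Ahn
and Marron \cite{AM} studied directions along which each class collapses to a
point, an effect called data piling. Shi and Wu \cite{SW} gave a closed-form
solution and a randomized solver for the matrix trace-ratio problem. Li and Wu
\cite{LW} extended this approach to tensors. Their theory has two principal
results: the closed-form solution \cite[Theorem~5]{LW}, and a bound on the angle
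between the truncated solution and its randomized approximation
\cite[Theorem~6]{LW}. They call the second one their main theorem.

Their argument for the angle bound combines Wedin's perturbation theorem
\cite{Wedin}, a perturbation theorem for projectors, and two results of Halko
{\it et al.}\ \cite[Proposition~8.6, Theorem~10.8]{HMT}. The last of these depends
in turn on Gaussian concentration and on tail bounds for pseudoinverses of
Gaussian matrices. Boutsidis and Magdon-Ismail \cite{BM} and Ito and Jin \cite{IJ}
also analyze randomized truncated least squares through general perturbation
bounds. Saibaba \cite{Sai} bounds the angles between exact and randomized
truncated singular subspaces by means of the $\sin\theta$ theorem. None of these
tools is needed here.

Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~5]{LW} by averaging the equations that define the
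solution (Theorem~\ref{thm1}). This is the idea of data piling, and it makes the
preparatory Lemma~1 and Theorems~3 and~4 of \cite{LW} unnecessary.
\item We show that \cite[Theorem~6]{LW} cannot be proved as stated, because it
fails even for invertible matrices. We give a short, self-contained proof of a
corrected version (Theorem~\ref{thm2}). It has an alignment factor $1/\gamma$, it
takes the worst singular value tail over all Fourier slices, and its failure
probability depends on the number of slices. Examples show that none of these
three changes can be omitted. Apart from them, our bound is smaller than the
stated one.
\end{itemize}

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} contains both
proofs. Section~\ref{sec4}, which these proofs do not use, treats a second
convention for the random tensor. Section~\ref{sec5} gives the counterexamples,
and Section~\ref{sec6} concludes.

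\section{Preliminaries}\label{sec2}
\subsection{Notations}
Script letters denote real third-order tensors with $n_3$ frontal slices. We write
$\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and
$\dagger$ for the Moore--Penrose inverse. All projectors are orthogonal.

If two matrices have orthogonal column spaces and orthogonal row spaces, the norm
of their sum is the larger of their norms. For projectors $P=VV^H$ and
$P'=V'V'^H$ of equal rank, with $V,V'$ orthonormal, we have the familiar identity
\begin{equation}\label{proj}
\|P-P'\|=\|(I-P')P\|=\|(I-P)P'\|.
\end{equation}
Indeed, the last two norms both have square $1-\sigma_{\min}(V^HV')^2$, and the
preceding fact applies to $P-P'=(I-P')P-P'(I-P)$.

\subsection{The t-product}
The discrete Fourier transform along the tubes turns $\mathcal{A}$ into matrices
$\widehat{\mathcal{A}}^{(1)},\dots,\widehat{\mathcal{A}}^{(n_3)}$, its Fourier
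slices. On each slice, the t-product $\ast$ acts as the matrix product and the
transpose as the conjugate transpose \cite{KM}. Pseudoinverses, spans, null spaces
$\mathcal{N}(\cdot)$, t-QR factorizations and truncated t-SVDs are taken slice by
slice. The block circulant matrix ${\rm bcirc}(\mathcal{A})$ is unitarily
equivalent to the direct sum of the slices, and
\[
\|\mathcal{A}\|=\max_i\|\widehat{\mathcal{A}}^{(i)}\|,\qquad
\tr(\mathcal{A})=\frac1{n_3}\sum_i\tr\widehat{\mathcal{A}}^{(i)}.
\]
The sine of the angle between two tensor subspaces is the norm of the difference
of their projectors. Since tensors are real, the first
$n'=\lfloor n_3/2\rfloor+1$ Fourier slices determine the others by conjugation.

\subsection{Multilinear discriminant analysis}
The samples are the lateral slices $\cX_1,\dots,\cX_m$ of
$\cX\in\R^{n_1\times m\times n_3}$. There are $c\ge2$ classes, and sample $i$
belongs to class $j(i)$. Class $j$ has size $m_j$ and centroid $\mathcal{C}_j$,
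and $\mathcal{C}$ is the centroid of all samples. Let $\cH_w$, $\cH_t$ and $\cH_b$
have lateral slices $\cX_i-\mathcal{C}_{j(i)}$, $\cX_i-\mathcal{C}$ and
$\sqrt{m_j}(\mathcal{C}_j-\mathcal{C})$, respectively. The scatter tensors
$\cS_\bullet=\cH_\bullet\ast\cH_\bullet^T$ are positive semi-definite, and
$\cS_t=\cS_w+\cS_b$ because the deviations from a centroid sum to zero. The tensor
trace-ratio problem is
\begin{equation}\label{TR}
\max_{\cV\in\R^{n_1\times(c-1)\times n_3},\ \cV^T\ast\cV=\mathcal{I}}\
\frac{\tr(\cV^T\ast\cS_b\ast\cV)}{\tr(\cV^T\ast\cS_t\ast\cV)} .
\end{equation}
The ratio is at most $1$ wherever it is defined.

\section{The closed-form solution and the randomized algorithm}\label{sec3}
\subsection{A closed-form solution}
Let the first frontal slice of $\underline{\mathcal{Y}}\in\R^{m\times c\times n_3}$
be the centered class indicator matrix, with entries $\delta_{j(i),j}-m_j/m$, and
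let its other frontal slices be zero. Let $\bY\in\R^{m\times(c-1)\times n_3}$ be
any orthonormal basis of $\spn\{\underline{\mathcal{Y}}\}$.

\begin{theorem}[{\cite[Theorem~5]{LW}}]\label{thm1}
Suppose that ${\rm bcirc}(\cX^T)$ has full row rank, and let
$\bF=(\cX^T)^\dagger\ast\bY$. Then every nonzero element of $\spn\{\bF\}$ lies in
$\mathcal{N}(\cS_w)\setminus\mathcal{N}(\cS_t)$. If
$\bF=\mathcal{F}_Q\ast\mathcal{R}$ is an economized t-QR factorization, then
$\mathcal{R}$ is invertible and $\mathcal{F}_Q$ solves \eqref{TR}.
\end{theorem}

\begin{proof}
Full row rank gives $\cX^T\ast\bF=\bY$, that is, $\cX_i^T\ast\bF=\bY(i,:,:)$. The
right-hand sides are constant on each class and sum to zero, since this holds for
$\underline{\mathcal{Y}}$ and is preserved by multiplication on the right.
Averaging gives $\mathcal{C}_{j(i)}^T\ast\bF=\bY(i,:,:)$ and
$\mathcal{C}^T\ast\bF=\mathcal{O}$. Hence $\cH_w^T\ast\bF=\mathcal{O}$ and
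$\cH_t^T\ast\bF=\bY$, so
\[
\cS_w\ast\bF=\mathcal{O},\qquad \bF^T\ast\cS_t\ast\bF=\mathcal{I}.
\]
This proves the first claim. The second equation also shows that the square
tensors $\mathcal{R}$ and $\mathcal{F}_Q^T\ast\cS_t\ast\mathcal{F}_Q$ are
invertible. So $\cS_w\ast\mathcal{F}_Q=\mathcal{O}$, the denominator of \eqref{TR}
at $\mathcal{F}_Q$ is positive, and the ratio equals $1$.
\end{proof}

\subsection{The randomized algorithm}
Fix integers $1\le r<\min\{m,n_1\}$, $p\ge1$ and $q\ge0$ with $r+p\le n_1$, and
put $k=2q+1$.

\begin{algo}[{\cite[Algorithms~1 and~2]{LW}}]\label{alg}
\leavevmode
\begin{enumerate}
\item Draw a Gaussian tensor $\mathcal{W}\in\R^{m\times(r+p)\times n_3}$.
\item Compute the economized $Q$-factor $\mathcal{Q}$ of
$(\cX\ast\cX^T)^q\ast\cX\ast\mathcal{W}$.
\item Let $\wt\cX^T$ be the rank-$r$ truncated t-SVD of
$\cX^T\ast\mathcal{Q}\ast\mathcal{Q}^T$.
\item Return the $Q$-factor of $(\wt\cX^T)^\dagger\ast\bY$.
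\end{enumerate}
\end{algo}

The law of $\mathcal{W}$ is not spelled out in \cite{LW}. We take its entries to
be independent $N(0,1)$ variables; the convention of \cite{ZSKA} is treated in
Section~\ref{sec4}.

Let $\cX_r^T$ be the rank-$r$ truncated t-SVD of $\cX^T$, and put
\[
\mathbb{S}=\spn\{(\cX_r^T)^\dagger\ast\bY\},\qquad
\wt{\mathbb{S}}=\spn\{(\wt\cX^T)^\dagger\ast\bY\}.
\]
The \emph{rank-preserving assumption} of \cite{LW} is that these two spanning
tensors have equal rank in each Fourier slice. Let
$\sigma_1^{(i)}\ge\sigma_2^{(i)}\ge\cdots$ be the singular values of
$\widehat\cX^{(i)}$, and write
\[
\overline\sigma_j=\max_i\sigma_j^{(i)},\qquad
\underline\sigma_r=\min_i\sigma_r^{(i)},\qquad
\tau_i=\Big(\sum_{j>r}(\sigma_j^{(i)})^{2k}\Big)^{1/2},
\]
\[
\eta_i=\Big[\Big(1+\e\sqrt{\tfrac{3r}{p}}+\e^2\tfrac{\sqrt{2(r+p)}}{p}\Big)
(\sigma_{r+1}^{(i)})^k+\e^2\tfrac{\sqrt{r+p}}{p}\,\tau_i\Big]^{1/k}.
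\]
As in \cite{LW}, we assume $\underline\sigma_r>0$. In this notation,
\cite[Theorem~6]{LW} asserts that, for $p\ge4$ and under the rank-preserving
assumption,
\begin{equation}\label{claim}
\sinS\le\sqrt2\,(\eta_l+2\overline\sigma_{r+1})\,\|(\wt\cX^T)^\dagger\|\,
\frac{\overline\sigma_1}{\underline\sigma_r}
\end{equation}
with failure probability at most $3\e^{-p}$. Here $l$ is a slice with
$\sigma_{r+1}^{(l)}=\overline\sigma_{r+1}$, and the constant $\mu$ of \cite{LW} is
$\eta_l/\overline\sigma_{r+1}$.

\subsection{Theoretical analysis}\label{sec33}
We first work with one matrix $A\in\C^{m\times n_1}$. Let $\sigma_j$ be its
singular values, with $\sigma_r>0$, and let $A_r=U\Sigma V^H$ be its rank-$r$
truncated SVD. Let $\Pi$ be a projector with $\rank(A\Pi)\ge r$, and let
$\wt A=\wt U\wt\Sigma\wt V^H$ be the rank-$r$ truncated SVD of $A\Pi$. Put
\[
P=VV^H,\qquad \wt P=\wt V\wt V^H,\qquad L=(A^HA)^qA^H,\qquad
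\rho=\|(I-\Pi)LU\|.
\]
Note that $\Pi\wt P=\wt P$, and so $\wt A=A\wt P$.

\begin{lemma}\label{lem1}
We have {\rm(i)} $\|P-\wt P\|\le(\rho^{1/k}+\sigma_{r+1})/\sigma_r$ and
{\rm(ii)} $\|\wt A^\dagger-A_r^\dagger\|\le\|P-\wt P\|\,\|\wt A^\dagger\|$.
\end{lemma}

\begin{proof}
(i) By \eqref{proj}, $\|P-\wt P\|\le\|(I-\Pi)V\|+\|(\Pi-\wt P)V\|$. Since
$V=LU\Sigma^{-k}$, the first term is at most
$\min\{1,\rho/\sigma_r^k\}\le\rho^{1/k}/\sigma_r$. Since $V=A^HU\Sigma^{-1}$, the
second is at most
$\|A\Pi-\wt A\|/\sigma_r=\sigma_{r+1}(A\Pi)/\sigma_r\le\sigma_{r+1}/\sigma_r$.

(ii) From $A_r^\dagger A=P$ and $A\wt A^\dagger=\wt U\wt U^H$ we get
$P\wt A^\dagger=A_r^\dagger\wt U\wt U^H$, that is,
\begin{equation}\label{two}
\wt A^\dagger-A_r^\dagger=(I-P)\wt A^\dagger-A_r^\dagger(I-\wt U\wt U^H).
\end{equation}
The two terms have orthogonal column spaces and orthogonal row spaces. The first
has the larger norm, because \eqref{proj} gives
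\[
\sigma_r\|A_r^\dagger(I-\wt U\wt U^H)\|\le\|(I-UU^H)\wt U\wt U^H\|
=\|A(I-P)\wt A^\dagger\|\le\sigma_{r+1}\|(I-P)\wt A^\dagger\|.
\]
Hence $\|\wt A^\dagger-A_r^\dagger\|=\|(I-P)\wt A^\dagger\|
=\|(\wt P-P)\wt A^\dagger\|$.
\end{proof}

Identity \eqref{two} is Wedin's three-term decomposition \cite{Wedin} in a case
where the term $A_r^\dagger(\wt A-A_r)\wt A^\dagger$ vanishes. It remains to bound
$\rho$. We test the norm on a random vector and then condition on all but one of
the relevant Gaussian rows. Sankar {\it et al.}\ \cite{SST} used these two devices
for the inverse of a square Gaussian matrix.

\begin{lemma}\label{lem2}
Let $T$ be a random linear map from $\R^n$ to a Euclidean space, and let $s\ge1$.
If $\E\|Tx\|^s\le M$ for each fixed unit vector $x$, then
$\E\|T\|^s\le M\,(\e(n+s)/s)^{s/2}$.
\end{lemma}

\begin{proof}
Let $z\sim N(0,I_n)$ be independent of $T$, and let $v$ be a leading right
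singular vector of $T$. From $\|T\|\,|v^Tz|\le\|Tz\|$ we get
$\E\|T\|^s\,\E|z_1|^s\le M\,\E\|z\|^s$. Now
$\E\|z\|^s=2^{s/2}\Gamma(\frac{n+s}2)/\Gamma(\frac n2)\le(n+s)^{s/2}$, since
$(\log\Gamma)'\le\log$. Stirling's lower bound gives
$\E|z_1|^s\ge\sqrt{2/\e}\,((s+1)/\e)^{s/2}\ge(s/\e)^{s/2}$.
\end{proof}

\begin{lemma}\label{lem3}
Let $L$ and $U$ have entries in $\K\in\{\R,\C\}$, and put
$\tau=\|L(I-UU^H)\|_F$. Let $\Omega\in\K^{m\times(r+p)}$ have independent $N(0,1)$
real coordinates, and suppose that $\Pi L\Omega=L\Omega$. Then, for $t\ge1$,
\[
\Prob\big\{\rho>t\,\e\,\tau\sqrt{r+p}/p\big\}\le(p+1)\,t^{-p}.
\]
\end{lemma}

\begin{proof}
Put $R=(I-\Pi)L$, $\beta=\dim_\R\K$ and $\nu=\beta(p+1)/2$. Fix a unit vector
$u\in\range U$, and condition on $(UU^H-uu^H)\Omega$. This matrix has rank at most
$r-1$, so it annihilates some $N$ with $p+1$ orthonormal columns. Then
\[
L\Omega N=Lu\,h+B,\qquad\text{where}\quad h=u^H\Omega N,\quad
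B=L(I-UU^H)\Omega N.
\]
Orthogonal components of $\Omega$ are independent. So the row $h$ is a standard
Gaussian vector in $\R^{2\nu}$ independent of $B$, and the columns of $B$ are
independent with mean square norm $\beta\tau^2$. Hadamard's and Jensen's
inequalities give $\E\det(B^HB)^{\beta/2}\le(\beta\tau^2)^\nu$.

Multiplying the display by $(Ru)^H$ gives $0=\|Ru\|^2h+(Ru)^HB$. Thus
$\|Ru\|>\lambda$ forces $h$ into the ellipsoid $\{y^HB:\|y\|\le1/\lambda\}$, whose
volume is $\pi^\nu\lambda^{-2\nu}\det(B^HB)^{\beta/2}/\Gamma(\nu+1)$. The density
of $h$ is at most $(2\pi)^{-\nu}$, and $\Gamma(\nu+1)\ge(\nu/\e)^\nu$. Therefore
\[
\Prob\{\|Ru\|>\lambda\}\le\Big(\frac{\e\beta\tau^2}{2\nu\lambda^2}\Big)^{\nu}
\le\Big(\frac a\lambda\Big)^{\beta(p+1)},\qquad a=\tau\sqrt{\e/p}.
\]
For $s=\beta p$, integration over $\lambda$ gives $\E\|Ru\|^s\le(p+1)a^s$.
Lemma~\ref{lem2} with $n=\beta r$ now yields
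$\E\rho^s\le(p+1)(\e\tau\sqrt{r+p}/p)^s$. Apply Markov's inequality.
\end{proof}

We now derive the error bound in two stages. In the $i$th Fourier slice,
Algorithm~\ref{alg} is the above construction with $A=(\widehat\cX^{(i)})^H$,
$\Pi=\widehat{\mathcal{Q}}^{(i)}(\widehat{\mathcal{Q}}^{(i)})^H$ and
$\tau=\tau_i$. Let $Y$ be the corresponding slice of $\bY$. Let $\gamma_i$ be the
smallest nonzero singular value of $U^HY$ if $0<\rank(U^HY)<r$, and let
$\gamma_i=1$ otherwise. Define
\begin{equation}\label{gx}
\gamma=\min_i\gamma_i,\qquad
\xi=\max_i\Big(\e^2\tfrac{\sqrt{r+p}}{p}\,\tau_i\Big)^{1/k}\le\max_i\eta_i .
\end{equation}

{\tt (i)} \emph{The random stage.} Up to a scalar factor,
$\widehat{\mathcal{W}}^{(i)}$ is a matrix $\Omega$ as in Lemma~\ref{lem3}. Here
$\K=\R$ for the self-conjugate slices, where $A$ is real too, and $\K=\C$ for the
others. Almost surely $U^HA\Pi L\Omega=\Sigma^{k+1}U^H\Omega$ has rank $r$, so
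$\rank(A\Pi)\ge r$. Take $t=2^{k/2}\e$ in Lemma~\ref{lem3}, and use
$(p+1)2^{-p/2}\le3/2$. Outside an event of probability at most
$\frac32n'2^{-pq}\e^{-p}$, we have $\rho^{1/k}\le\sqrt2\,\xi$ in every slice. By
Lemma~\ref{lem1}(i), every slice then satisfies
\begin{equation}\label{stage1}
\|P-\wt P\|\le(\sqrt2\,\xi+\overline\sigma_{r+1})/\underline\sigma_r .
\end{equation}

{\tt (ii)} \emph{The deterministic stage.} Suppose that $F=A_r^\dagger Y$ and
$\wt F=\wt A^\dagger Y$ have equal rank. If this rank is neither $0$ nor $r$, then
$F=V\Sigma^{-1}U^HY$ gives $\|F^\dagger\|\le\sigma_1/\gamma_i$. By \eqref{proj},
Lemma~\ref{lem1}(ii) and $\|Y\|=1$,
\begin{equation}\label{stage2}
\|FF^\dagger-\wt F\wt F^\dagger\|
=\|(I-\wt F\wt F^\dagger)(F-\wt F)F^\dagger\|
\le\frac{\sigma_1}{\gamma_i}\,\|\wt A^\dagger\|\,\|P-\wt P\|.
\end{equation}
If the rank is $0$ or $r$, the left side is $0$ or $\|P-\wt P\|$. Then
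\eqref{stage2} holds because $\sigma_1\|\wt A^\dagger\|\ge1$.

Inserting \eqref{stage1} into \eqref{stage2} and maximizing over $i$ proves the
following theorem.

\begin{theorem}\label{thm2}
Let $\gamma$ and $\xi$ be given by \eqref{gx}. Outside an event of probability at
most $\frac32(\lfloor n_3/2\rfloor+1)\,2^{-pq}\e^{-p}$, the rank-preserving
assumption implies
\[
\sinS\le\frac{\sqrt2\,\xi+\overline\sigma_{r+1}}{\gamma}\,
\|(\wt\cX^T)^\dagger\|\,\frac{\overline\sigma_1}{\underline\sigma_r}.
\]
\end{theorem}

\begin{remark}
The numerator $\sqrt2\,\xi+\overline\sigma_{r+1}$ is at most
$\sqrt2(\max_i\eta_i+2\overline\sigma_{r+1})$. We have $\gamma=1$ if, in each
slice, either $\range Y\subseteq\range U$ or $\rank(U^HY)=r$. The latter is the
generic case when $r\le c-1$. The failure probability is at most $3\e^{-p}$
whenever $n_3<2^{pq+2}$. For the values $p\ge4$ and $q=2$ recommended in
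\cite{LW}, this covers all $n_3<1024$, and hence every dataset used there.
\end{remark}

\section{Random tensors with one Gaussian slice}\label{sec4}
Zhang {\it et al.}\ \cite{ZSKA} take the first frontal slice of $\mathcal{W}$ to
be Gaussian and the others to be zero. A real $\Omega$ is then applied to a
complex $L$. Neither Lemma~\ref{lem3} nor \cite[Theorem~10.8]{HMT} covers this
case, since $U^H\Omega$ and $(I-UU^H)\Omega$ may be dependent. Our argument adapts
to it with a larger constant.

\begin{lemma}\label{lem4}
In Lemma~\ref{lem3}, let $L$ and $U$ be complex, $\Omega$ real and $p\ge4$. Then
$\Prob\{\rho>2^{5/2}\e^2\tau\sqrt{r+p}/p\}\le3\e^{-p}$.
\end{lemma}

\begin{proof}
For a fixed subspace $E\subseteq\C^m$ with $\dim E\le r$, let $N_E$ be an
orthonormal basis of $\{a\in\C^{r+p}:\Omega a\perp E\}$, chosen as a function of
that space. Almost surely it has $r+p-\dim E$ columns, because a nonzero complex
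polynomial vanishes only on a null set of real points. In particular $\rho=0$
almost surely if $\tau=0$, so assume $\tau>0$.

Fix a \emph{real} unit vector $x$, and an $r$-dimensional subspace $E\perp x$
containing $\range((I-xx^T)U)$. Then $L\Omega N_E=Lx\,h+B$, where
\[
h=g^TN_E,\qquad g=\Omega^Tx,\qquad B=L(I-UU^H)(I-xx^T)\Omega N_E,
\]
and $g$ is independent of $(N_E,B)$. As before, $\|Rx\|>\lambda$ forces $h=y^HB$
with $\|y\|\le1/\lambda$. Hence $g^THg\le\lambda^{-2}$ for
$H=N_E(B^HB+\varepsilon I)^{-1}N_E^H$ and any $\varepsilon>0$. By Markov's
inequality, this has conditional probability at most
\[
\e^{p/2}\,\E_g\exp(-p\lambda^2g^THg/2)
=\e^{p/2}\det(I+p\lambda^2\operatorname{Re}H)^{-1/2}
\le\e^{p/2}\det(I+p\lambda^2H)^{-1/2},
\]
where the last step uses the concavity of $\log\det$. Let $\varepsilon\to0$, and
apply $w\le\e^{w-1}$ to the eigenvalues of $B^HB/(2\tau^2)$. This gives
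\begin{equation}\label{mixed}
\Prob\{\|Rx\|>\lambda\}\le\Big(\frac{\e}{p\lambda^2}\Big)^{p/2}\E\det(B^HB)^{1/2}
\le\Big(\frac{2\tau^2}{p\lambda^2}\Big)^{p/2}\E\exp\frac{\|B\|_F^2}{4\tau^2}.
\end{equation}

For a unit vector $b\in\C^m$, let $E'=E\cap\{b,\bar b\}^\perp$. Then $N_{E'}$ is
independent of $b^H\Omega$ and has at most $p+2$ columns, and
$\|b^H\Omega N_E\|\le\|b^H\Omega N_{E'}\|$. Given $N_{E'}$, the square of the
latter has the form $\sum_j\alpha_jg_j^2$ with independent $g_j\sim N(0,1)$,
$0\le\alpha_j\le1$ and $\sum_j\alpha_j\le p+2$. Since
$\E\exp(\alpha_jg_j^2/4)=(1-\alpha_j/2)^{-1/2}\le2^{\alpha_j/2}$, we get
$\E\exp(\|b^H\Omega N_E\|^2/4)\le2^{p/2+1}$. Row by row, $\|B\|_F^2/\tau^2$ is a
combination of such squares with nonnegative weights of sum at most $1$. By
convexity, \eqref{mixed} is at most $2(4\tau^2/(p\lambda^2))^{p/2}$. Thus
$\E\|Rx\|^s\le2p\,(4\tau^2/p)^{s/2}$ for $s=p-1$.

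Let $T$ be the restriction of $R$ to the real span of the columns of
$\operatorname{Re}U$ and $\operatorname{Im}U$, which has dimension at most $2r$.
Splitting a vector into real and imaginary parts gives $\rho\le\sqrt2\|T\|$. By
Lemma~\ref{lem2} and $(p/s)^{s/2}\le\sqrt\e$,
\[
\E\rho^s\le2p\Big(\frac{16\,\e\,\tau^2(r+p)}{ps}\Big)^{s/2}
\le2p\sqrt\e\,\Big(\frac{4\sqrt\e\,\tau\sqrt{r+p}}{p}\Big)^{s}.
\]
Markov's inequality bounds the required probability by
$2p\,\e^{3/2}(2\e)^{-(p-1)/2}\e^{-p}$. For $p\ge4$ this is at most
$2\sqrt2\,\e^{-p}$.
\end{proof}

Now use Lemma~\ref{lem4} in stage {\tt (i)}. Under this convention, and for
$p\ge4$, Theorem~\ref{thm2} holds with failure probability at most $3n'\e^{-p}$
and with $2^{5/(2k)}\xi$ in place of $\sqrt2\,\xi$. The angle bound loses nothing
when $q\ge2$, and a factor of at most $4$ when $q\le1$.

\section{Examples}\label{sec5}
In both examples $p\ge4$, $c=2$ and $m=n_1>p+2$. We take every Fourier slice of
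$\bY$ to be the same real unit vector $y$. All Fourier slices of $\cX$ are
invertible. We write $e_j$ for the coordinate vectors and $\Delta$ for the right
side of \eqref{claim}.

\begin{example}[The alignment factor]\label{ex1}
The argument in \cite{LW} uses $\|(A_r^\dagger Y)^\dagger\|\le\sigma_1$, which can
fail when $\range Y\not\subseteq\range U$. We show that \eqref{claim} itself then
fails. Take $n_3=1$, so that the two conventions for $\mathcal{W}$ agree, and take
$r=2$ and any $q$. For $0<\delta,\varepsilon<1$, let
\[
A=OD,\qquad D={\rm diag}(1,1,\delta,\dots,\delta),\qquad
O^Ty=w_\varepsilon:=\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_3,
\]
with $O$ orthogonal. Then $\mathbb{S}=\spn\{e_1\}$ and $\gamma=\varepsilon$. The
projector $\Pi$ has range $\range(D^kZ)$, where $Z=O^T\Omega$ is standard Gaussian
for every $\varepsilon$. Since
$\Pi A^TA\Pi=\delta^2\Pi+(1-\delta^2)\Pi P\Pi$, the range of $\wt P$ is
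$\spn\{\Pi e_1,\Pi e_2\}$. Thus $\wt{\mathbb{S}}=\spn\{Kw_\varepsilon\}$, where
$K=(D\wt P)^\dagger$ depends only on $Z$ and $\delta$.

For fixed $w\ne0$, the quantity $e_1^T\Pi Dw$ is a rational function of $Z$. It is
not identically zero, since $\range\Pi$ can be any subspace of dimension $p+2<m$.
So $\wt PDw\ne0$, and hence $Kw\ne0$, almost surely. In particular the
rank-preserving assumption holds almost surely.

Let $Z_1$ consist of the first two rows of $Z$. As $\delta\to0$, we have
$D^kZZ_1^\dagger\to[e_1,e_2]$, so $\wt P\to P$ and $\|K\|\to1$. Since $\eta_1$ is a
constant multiple of $\delta$, it follows that $\Delta\to0$ almost surely. Fix
$\delta$ with $\Prob\{\Delta>1/2\}\le0.1$; this does not involve $\varepsilon$.

The law of $Ke_3$ is invariant under rotations of the first two coordinates. Hence
$\Prob\{\sin\angle(e_1,Ke_3)\le1/2\}\le1/3$. As $\varepsilon\to0$, we have
$Kw_\varepsilon\to Ke_3\ne0$. By Fatou's lemma, $\Prob\{\sinS\le1/2\}\le0.4$ for
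small $\varepsilon$. So \eqref{claim} fails with probability at least $1/2$,
whereas $3\e^{-p}<0.06$.
\end{example}

\begin{example}[The dependence on all slices]\label{ex2}
Take $r=1$, $q=0$ and an orthogonal $O$ with $O^Ty=e_1$. Consider a Fourier slice
$A=O\,{\rm diag}(1,\delta,\dots,\delta)$. Let $z$ be the first row of $O^T\Omega$,
and let $Z_2$ consist of the other rows. As above, the two subspaces in this slice
are spanned by $e_1$ and $\Pi e_1$. So $\gamma_i=1$, the ranks agree almost
surely, and the tangent of the angle is $\delta\zeta$, where
\[
\zeta=\min\{\|Z_2a\|:za=1\}\ge\sigma_{\min}(Z_2)/\|z\|.
\]
The variable $\zeta$ does not depend on $\delta$. It is unbounded, and it tends to
infinity in probability as $m\to\infty$. In both cases below,
$\|(\wt\cX^T)^\dagger\|\to1$ almost surely as $\delta\to0$.

(a) Let all $n_3$ Fourier slices of $\cX^T$ equal $A$. As $\delta\to0$, the ratio
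$\Delta/\delta$ tends to a constant independent of $n_3$, while $\sinS/\delta$
tends to the largest $\zeta$ over the slices. When $\mathcal{W}$ has independent
entries, its first $n'$ Fourier slices are independent. For large $n_3$ and then
small $\delta$, the failure probability of \eqref{claim} is therefore arbitrarily
close to $1$.

(b) Let $n_3=2$, with Fourier slices $A$ and
$O\,{\rm diag}(1,2\delta,\delta/m,\dots,\delta/m)$. Then $l=2$, and
$\lim_{\delta\to0}\Delta/\delta$ is bounded in $m$. The first slice gives
$\liminf_{\delta\to0}\sinS/\delta\ge\zeta$. For large $m$ and then small $\delta$,
\eqref{claim} again fails with probability close to $1$. So the tail of slice $l$
alone does not control the angle.
\end{example}

\section{Conclusion}\label{sec6}
The closed-form solution of the tensor trace-ratio problem follows by averaging
its defining equations. The angle bound of \cite{LW} needs correction, and the
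corrected bound follows from identity \eqref{two} and a volume estimate. For
random tensors with one Gaussian slice our estimates are weaker, and we do not
know whether Theorem~\ref{thm2} holds for them unchanged.

\end{document}
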